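# The price of unknown anisotropy and orientation for projection estimators in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hyperbolic wavelets adapt to anisotropic smoothness along the coordinate axes. We determine what the best orthonormal basis can achieve when the axes are unknown as well. We consider Gaussian white noise on the two-dimensional torus, the quadratic risk, and arbitrarily oriented balls of $B^{s}_{p,\infty}$ with $1<p<2$ and harmonic sum $\gamma>2/p-1$. When $\gamma$ is known, we construct one basis, depending on the noise level $\varepsilon$, in which a keep-or-kill estimator attains the minimax rate up to the factor $(\log\varepsilon^{-1})^{(2/p-1)/(1+2\gamma)}$ for all anisotropies and all orientations. We prove that no shrinkage estimator in any orthonormal basis has a factor of smaller order. We also find the exact order for every set of anisotropies and every number $M$ of bases among which the data may choose. When $\gamma$ ranges over an interval, the optimal factor becomes $\varepsilon^{-\Theta(1/M)}$. Finally, every single basis loses a power of $\varepsilon$ if $\gamma<2/p-1$ or if the dimension exceeds two.

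**Keywords and phrases:** Anisotropy, Besov space, best basis, lower bound, semi-adaptive estimation, unknown orientation.

## 1. Introduction

Images and other multivariate signals are often much smoother in some directions than in others. When these directions are the coordinate axes, the hyperbolic wavelet basis handles all degrees of anisotropy at once. This is known in estimation (Neumann and von Sachs, 1997; Neumann, 2000), in approximation (Temlyakov, 2002) and in the theory of function spaces (Abry et al., 2015; Schäfer et al., 2019).

Autin, Claeskens and Freyermuth (2015) compared this basis with the standard one through the maxisets of keep-or-kill estimators. Between the non-adaptive and adaptive cases they considered a *semi-adaptive* case, where only the harmonic sum $\gamma$ of the directional smoothnesses is known. In the plane and under quadratic risk, their semi-adaptive linear estimator and their hard thresholding estimator both pay the factor $(\log\varepsilon^{-1})^{2\gamma/(1+2\gamma)}$. Their block thresholding estimator removes it on Besov bodies with $p=2$. All these results require known axes.

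We ask how far they can be improved by a better choice of basis. Can one non-redundant system serve all anisotropies in all orientations? For $p=2$ the Fourier basis does. The real question concerns $p<2$, where the functions are spatially inhomogeneous and the basis must be localized in space as well as in direction.

Unknown orientations have been treated by selecting among kernel estimators (Goldenshluger and Lepski, 2009; Lepski and Rebelles, 2020); see Serdyukova (2026) for pointwise lower bounds. Another approach selects a basis in a large library (Donoho and Johnstone, 1994; Dossal et al., 2008). Directional systems include brushlets (Meyer and Coifman, 1997), curvelets (Candès and Donoho, 2004), $\alpha$-curvelets (Grohs et al., 2014) and the bases of Zhu and Daubechies (2019). A system of curvelet type follows one scaling law, and is thus tuned to one anisotropy. Lower bounds valid in every orthonormal basis go back to Kashin (1985) and Donoho (1993). To our knowledge, none of these works answers the question above.

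We show that, in the plane and for $\gamma>2/p-1$, the answer depends on whether $\gamma$ is known. If it is, a basis built on frequency wedges of *equal area* serves all anisotropies and orientations. Its logarithmic price is smaller than the factor quoted above for known axes, and it is optimal among all bases, however much information the shrinkage rule pools. If $\gamma$ is unknown, any bounded number of bases loses a power of $\varepsilon$. In both cases the exact minimax rate requires, and is attained with, a number of bases of order $\log\varepsilon^{-1}$.

Section 2 constructs the bases and Section 3 describes the model. Section 4 contains the main results. Section 5 shows why their restrictions are needed, and Section 6 concludes. All proofs are in the Appendix.

## 2. Wedge bases

Throughout, $1<p<2$ is fixed and
$$\delta=\frac1p-\frac12 .$$
We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\mathrm e_k(y)=e^{2\pi \mathrm i k\cdot y}$ and $h[k]=\langle h,\mathrm e_k\rangle$. The projection onto the frequencies in a set $T$ is denoted by $\Pi_T$.

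### 2.1. Wedges and tiles

A *profile* is a sequence $(\sigma_j)_{j\ge0}$ of powers of two with $2^j\le\sigma_j\le4^j$. For each $j$, cut $[-1,1)$ into intervals $I=[t_0,t_0+\sigma_j4^{-j})$. The *wedges of scale $j$* are the trapezoids
$$\Delta=\{\xi\in\mathbb R^2:\ 2^j\le\xi_1<2^{j+1},\ \xi_2/\xi_1\in I\}$$
and their images under a quarter turn. They have area $3\sigma_j/2$. Every point of $\mathbb Z^2\setminus\{0\}$ lies in exactly one of the sets $\pm\Delta$.

We now cut each wedge into lattice rectangles. Put $w=\sigma_j2^{-j}\ge1$. The wedge $\Delta$ lies in the parallelogram $\{2^j\le\xi_1\le2^{j+1},\ 0\le\xi_2-t_0\xi_1\le2w\}$. Hence it lies in an ellipse of area $\pi\sigma_j$ whose width is at least 1 in every direction.

The squared length of the range of $\xi\mapsto z\cdot\xi$ on this ellipse is a quadratic form $q(z)$ of determinant $16\sigma_j^2$. Lagrange reduction gives a basis $z_1,z_2$ of $\mathbb Z^2$ with $q(z_1)q(z_2)\le\frac43\det q$. Therefore, in the coordinates $(z_1\cdot k,z_2\cdot k)$, the set $\Delta\cap\mathbb Z^2$ lies in a rectangle of $2^a\times2^b$ lattice points, with $a\ge b\ge0$ and $2^{a+b}\le C\sigma_j$.

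For $0\le n\le b$, halve both sides of this rectangle $n$ times. This gives $4^n$ *cells of generation $n$*. Among the cells that have no parent contained in $\Delta$, retain

- for $n<b$, those contained in $\Delta$;
- for $n=b$, their nonempty intersections with $\Delta$.

The retained sets are the *tiles*, and they partition $\Delta\cap\mathbb Z^2$. Each is a lattice rectangle, because a cell of generation $b$ is a single row and $\Delta$ is convex.

### 2.2. The basis

To a tile $T$ of size $m_1\times m_2$ we attach the discrete Fourier basis
$$\phi_{T,y}=(\#T)^{-1/2}\sum_{k\in T}\mathrm e_k(\cdot-y),\qquad y=\frac{r_1}{m_1}z_1+\frac{r_2}{m_2}z_2,\quad r_u\in\{0,\dots,m_u-1\}.$$
The constant 1 and all the functions $\sqrt2\,\mathrm{Re}\,\phi_{T,y}$ and $\sqrt2\,\mathrm{Im}\,\phi_{T,y}$ form a real orthonormal basis of $L_2(\mathbb T^2)$. We call it the *wedge basis* of the profile.

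**Proposition 2.1.** *Take $Q$ wedges of scale $j$ and an integer $n\ge0$. At most $CQ\sigma_j2^{-n}$ basis functions are attached to their tiles of generation $n$. The corresponding coefficients of any $f\in L_p$ have $\ell_p$-norm at most $C(Q^2\sigma_j)^{\delta}\|f\|_p$. The constant depends only on $p$.*

## 3. Theoretical model and risks

We observe
$$dY_\varepsilon(y)=f(y)\,dy+\varepsilon\,dW(y),\qquad y\in\mathbb T^d,$$
where $f$ is real and $dW$ is Gaussian white noise. Let $s=(s_1,\dots,s_d)$ with $0<s_1\le\dots\le s_d$, and let $\gamma=|s|_-=(\sum_us_u^{-1})^{-1}$. An *orientation* is an orthonormal basis $O=(o_1,\dots,o_d)$ of $\mathbb R^d$. For integers $l\ge0$ put
$$P_l=\{\xi\in\mathbb R^d:\ |\xi\cdot o_u|\le8d\,2^{l\gamma/s_u},\ 1\le u\le d\}.$$

**Definition 3.1** (Oriented Besov ball). Let $\|f\|_{s,O}$ be the infimum of $\sup_l2^{l\gamma}\|f_l\|_p$ over all expansions $f=\sum_{l\ge0}f_l$ in which $f_l$ is a real trigonometric polynomial with spectrum in $P_l$. The space $B^s_{p,\infty}(O)$ consists of the functions of finite norm. We set
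$$\mathcal F(s)=\{f:\ \|f\|_{s,O}\le1\text{ for some }O\}.$$

This is the classical description of smoothness $s_u$ in direction $o_u$ (Nikol'skii, 1975). The factor $8d$ is a normalization. Since $P_l$ contains at most $C2^l$ lattice points, $\|f_l\|_2\le C2^{l\delta}\|f_l\|_p$. So the expansion converges in $L_2$ when $\gamma>\delta$, which we always assume.

For every $l$, the set $\mathcal F(s)$ contains a Euclidean ball of radius $2^{-l\gamma}$ and dimension at least $2^l$. The usual hypercube bound therefore gives, for every estimator,
$$\sup_{f\in\mathcal F(s)}\mathbb E\|\hat f-f\|_2^2\ge c\,v_\varepsilon(\gamma),\qquad v_\varepsilon(\gamma)=\varepsilon^{4\gamma/(1+2\gamma)}.\tag{1}$$

**Definition 3.2** ($\mathcal L$-estimator). A *library* $\mathcal L$ is a finite set of real orthonormal bases of $L_2(\mathbb T^d)$. An *$\mathcal L$-estimator* has the form
$$\hat f=\sum_i\omega_i\hat\theta_i\psi_i,\qquad\hat\theta_i=\int\psi_i\,dY_\varepsilon,$$
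where the basis $(\psi_i)\in\mathcal L$ and the weights $\omega_i\in[0,1]$ may depend on all the data. It is a *keep-or-kill* estimator if all weights are 0 or 1.

For a set $S$ of smoothness vectors, define
$$R_\varepsilon(S,M)=\inf_{\#\mathcal L\le M}\ \inf_{\hat f}\ \sup_{s\in S}\ \sup_{f\in\mathcal F(s)}\mathbb E\|\hat f-f\|_2^2,$$
where $\hat f$ ranges over $\mathcal L$-estimators. The library may depend on $\varepsilon$, $p$ and $S$. We write $S_\gamma=\{s:|s|_-=\gamma\}$.

## 4. Performance of the best bases in the plane

In this section $d=2$. We measure anisotropy by $\beta=\gamma/s_1\in[1/2,1)$, so that the sides of $P_l$ are of order $2^{\beta l}$ and $2^{(1-\beta)l}$.

### 4.1. Approximation in wedge bases

**Proposition 4.1.** *Fix $\gamma_1>2\delta$, $C_0\ge1$ and $\eta\in(0,1/3]$ with $(2+4\eta)\delta<\gamma_1$. Take any profile and any integer $L\ge1$, and put $N=2^L$. There is a family $\mathcal M_L$ of at most $e^{CN}$ subsets of the wedge basis, each of size at most $CN$, with the following property. Suppose that $|s|_-=\gamma\ge\gamma_1$, that $K\ge1$, and that*
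$$\sum_{j:\ \sigma_j>2^{j/\beta}}\sigma_j\le C_0N,\tag{2}$$
$$\sigma_j\ge\frac{N}{C_0K}\,4^{-(\beta L-j)_+}\,2^{-\eta(j-\beta L)_+}\quad\text{for all }j.\tag{3}$$
*Then, for every $O$, every $f\in B^s_{p,\infty}(O)$ is within $L_2$-distance $CN^{-\gamma}K^\delta\|f\|_{s,O}$ of the span of a member of $\mathcal M_L$. The constant $C$ depends only on $p,\gamma_1,C_0,\eta$.*

### 4.2. Non-adaptive and semi-adaptive cases

For a nonempty $S\subset S_\gamma$, let $J_\varepsilon(S)$ be the smallest number of intervals of length $1/\log\varepsilon^{-1}$ that cover $\{\gamma/s_1:s\in S\}$.

**Theorem 4.1.** *Let $d=2$, $1<p<2$ and $\gamma>2/p-1$. For all small $\varepsilon$, all nonempty $S\subset S_\gamma$ and all $M\ge1$,*
$$R_\varepsilon(S,M)\ \asymp\ v_\varepsilon(\gamma)\left\lceil\frac{J_\varepsilon(S)}{M}\right\rceil^{\frac{2/p-1}{1+2\gamma}}.$$
*The constants and the range of $\varepsilon$ depend only on $p$ and $\gamma$. The upper bound is attained by a keep-or-kill estimator in a library of wedge bases.*

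In particular, finitely many anisotropies in all orientations are served by one basis at the exact minimax rate. For the whole family we obtain the following statement. Recall that the maxiset of an estimator is the set of functions at which its risk is of at most the prescribed order.

**Corollary 4.1.** *Under the same assumptions,*
$$R_\varepsilon(S_\gamma,1)\asymp v_\varepsilon(\gamma)\,(\log\varepsilon^{-1})^{\frac{2/p-1}{1+2\gamma}}.$$
*There is a keep-or-kill estimator, using one wedge basis for each $\varepsilon$, whose maxiset at this rate contains $\bigcup_{s\in S_\gamma}\bigcup_OB^s_{p,\infty}(O)$.*

**Remark 4.1.** The rate has a simple explanation. The frequency rectangles that matter at noise level $\varepsilon$ all have the same area $N$, and each anisotropy reaches its own scale $j\approx\beta\log_2N$. Wedges of equal area can therefore fit all of them. However, an elongated rectangle also crosses up to $J=J_\varepsilon(S)$ such scales and meets a wedge in each. This forces the area down to $N/J$. A localized bump is then split among $J$ wedges, which multiplies the approximation error by $J^\delta$. The lower bound shows that every basis faces this conflict.

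### 4.3. Adaptive case

For $\gamma_1<\gamma_2$, define the price of adaptation by
$$A_\varepsilon(M)=\inf_{\#\mathcal L\le M}\ \inf_{\hat f}\ \sup_{\gamma_1\le\gamma\le\gamma_2}\ \sup_{s\in S_\gamma}\ \sup_{f\in\mathcal F(s)}\frac{\mathbb E\|\hat f-f\|_2^2}{v_\varepsilon(\gamma)}.$$

**Theorem 4.2.** *Let $d=2$, $1<p<2$ and $2/p-1<\gamma_1<\gamma_2$. There are $c,C>0$ such that, for all small $\varepsilon$ and all $M\ge1$,*
$$c\,\varepsilon^{-c/M}\le A_\varepsilon(M)\le C\,\varepsilon^{-2/M}.$$
*The upper bound is attained by a keep-or-kill estimator in a library of wedge bases.*

### 4.4. Comparison of the results

Table 1 shows the value of knowing $\gamma$. As a function of $M^{-1}\log\varepsilon^{-1}$, the price is polynomial when $\gamma$ is known and exponential when it is not.

**Table 1.** *Order of the optimal risk divided by $v_\varepsilon(\gamma)$, with unknown orientation, under the assumptions of Theorems 4.1 and 4.2. Here $\kappa=(2/p-1)/(1+2\gamma)$.*

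| Case | One basis | $M$ bases | Bases needed for a bounded price |
|---|---|---|---|
| Non-adaptive | $1$ | $1$ | $1$ |
| Semi-adaptive | $(\log\varepsilon^{-1})^\kappa$ | $\lceil M^{-1}\log\varepsilon^{-1}\rceil^\kappa$ | $\log\varepsilon^{-1}$ |
| Adaptive | $\varepsilon^{-\Theta(1)}$ | $\varepsilon^{-\Theta(1/M)}$ | $\log\varepsilon^{-1}$ |

## 5. Limitations of a single basis

Corollary 4.1 assumes $d=2$ and $\gamma>2/p-1$, and it lets the basis depend on $\varepsilon$. None of these three features can be dropped.

**Theorem 5.1.** *Let $1<p<2$ and $\gamma>1/p-1/2$. In each of the following cases there is $c>0$ for which the conclusion holds.*

(i) *If $d\ge3$, then $R_\varepsilon(S_\gamma,1)\ge\varepsilon^{-c}v_\varepsilon(\gamma)$ for all small $\varepsilon$.*

(ii) *The same holds if $d=2$ and $\gamma<2/p-1$.*

(iii) *If $d=2$ and $\mathcal L$ consists of one basis that does not depend on $\varepsilon$, then along a sequence $\varepsilon\to0$ every $\mathcal L$-estimator has maximal risk at least $\varepsilon^{-c}v_\varepsilon(\gamma)$ over $\bigcup_{s\in S_\gamma}\mathcal F(s)$.*

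Part (iii) applies in particular to the standard and hyperbolic wavelet bases.

## 6. Discussion

For bivariate functions with $\gamma>2/p-1$, knowledge of the harmonic sum is enough to build a single basis that is nearly optimal for every anisotropy and orientation. The remaining logarithmic factor comes from the use of one basis and is not intrinsic to the estimation problem, since Theorem 4.2 removes it with about $\log\varepsilon^{-1}$ bases.

We have not treated $p=1$, the boundary case $\gamma=2/p-1$, or other losses. The constants in the two exponents of Theorem 4.2 do not match. The estimators that attain the exact orders use model selection over large families, and we make no claim about their computational cost.

## Appendix

The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the fixed parameters of each statement, and never on $\varepsilon$, $S$, $M$, $O$ or the bases.

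We fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals 1 on $[1,2]\times[-2,2]$ and is supported in $[1/2,3]\times[-3,3]$. By Poisson summation, for every invertible affine map $A$,
$$\Big\|\sum_k\chi(Ak)\,\mathrm e_k\Big\|_1\le C.\tag{4}$$
The same holds for any fixed smooth compactly supported function on $\mathbb R^d$.

### A.1. Proofs of the upper bounds

#### A.1.1. Proof of Proposition 2.1

The parent of a tile of generation $n\ge1$ has points both inside and outside $\Delta$, so its convex hull meets one of the four sides of $\Delta$. A segment meets at most $2^n$ of the convex hulls of the cells of generation $n-1$. Hence a wedge has at most $16\cdot2^n$ tiles of generation $n$. Each has at most $C\sigma_j4^{-n}$ points, which proves the first claim.

We use two classical theorems (Zygmund, 1959, Chapters VII and X).

- By M. Riesz's theorem, $\Pi_H$ is bounded on $L_p(\mathbb T^2)$, uniformly over half-planes $H$. Indeed, on a finite set of frequencies $H$ agrees with a rational half-plane, and a change of basis of $\mathbb Z^2$ reduces the claim to one variable. The same bound follows for convex quadrilaterals.
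- By Marcinkiewicz's inequality, $\sum_{r<m}|g(r/m)|^p\le Cm\|g\|_p^p$ for a univariate trigonometric polynomial $g$ with spectrum in $m$ consecutive integers.

We have $\langle f,\phi_{T,y}\rangle=(\#T)^{-1/2}\Pi_Tf(y)$. Apply the second theorem in each variable, after the measure-preserving substitution $y=y_1'z_1+y_2'z_2$. This gives
$$\Big(\sum_y|\langle f,\phi_{T,y}\rangle|^p\Big)^{1/p}\le C(\#T)^\delta\|\Pi_Tf\|_p.\tag{5}$$

Next we use a standard almost-orthogonality argument (see Tao et al., 1998). Suppose that finitely many multipliers $\chi\circ A_r$ have boundedly overlapping supports and equal 1 on convex quadrilaterals $T_r$. Together they map $L_1$ into $\ell_\infty(L_1)$ by (4), and $L_2$ into $\ell_2(L_2)$. Interpolation, followed by Riesz's theorem, yields
$$\sum_r\|\Pi_{T_r}f\|_p^{p'}\le C\|f\|_p^{p'},\qquad \frac1p+\frac1{p'}=1.$$

This applies to the wedges of one scale, with $A\xi=(2^{-j}\xi_1,(\xi_2-t_0\xi_1)/w)$ and its rotated version. It also applies to the tiles of one generation in one wedge, since they lie in distinct cells of a regular grid. Using it twice, we get $\sum_T\|\Pi_Tf\|_p^{p'}\le C\|f\|_p^{p'}$ over the at most $16Q2^n$ tiles under consideration.

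Since $1/p-1/p'=2\delta$, Hölder's inequality and (5) bound the $\ell_p$-norm of the coefficients by
$$C(\sigma_j4^{-n})^\delta(Q2^n)^{2\delta}\|f\|_p=C(Q^2\sigma_j)^\delta\|f\|_p.\qquad\square$$

#### A.1.2. Proof of Proposition 4.1

By homogeneity, assume that $f=\sum_lf_l$ with $\|f_l\|_p\le2^{-l\gamma}$. Only the scales $j\le j_l:=\lceil\beta l\rceil+4$ meet $P_l$. Comparing angles shows that at most $C(1+2^jr/\sigma_j)$ wedges of scale $j$ meet the strip $|\xi\cdot o_2|\le r$.

Call a wedge of scale $j$ *central* if $\sigma_j>2^{j/\beta}$ and the wedge meets the strip with $r=16\sigma_j2^{-j}$. There are at most $C$ central wedges per scale. By (2), they carry at most $CN$ basis functions in all, and their scales are at most $CL$.

If a non-central wedge of scale $j$ meets $P_l$, then $\sigma_j\le C2^{j+(1-\beta)l}$. When $\sigma_j>2^{j/\beta}$ this follows from the definition of a central wedge, and otherwise it follows from $j\le j_l$. Hence the number $Q$ of non-central wedges of scale $j=j_l-q$ that meet $P_l$ satisfies
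$$Q\sigma_j\le C2^{l-q}.\tag{6}$$

*Choice of the functions.* First keep the constant, the central wedges and all wedges that meet $P_L$. By (6), these give at most $CN$ functions. Their span contains $f_0,\dots,f_L$.

For integers $x\ge1$ and $q,n\ge0$, let $B(x,q,n)$ be the set of functions of generation $n$ in the non-central wedges of scale $j=j_{L+x}-q$ that meet $P_{L+x}$. Here $\beta L-j\le q$ and $j-\beta L\le x+5$. So (3) and (6) give $Q^2\sigma_j\le CKN2^{(2+\eta)x}$. By Proposition 2.1,
$$\#B(x,q,n)\le CN2^{x-q-n},$$
and the coefficients of $f_{L+x}$ on this block have $\ell_p$-norm at most
$$C\big(KN2^{(2+\eta)x}\big)^\delta(N2^x)^{-\gamma}.$$

Following the allocation idea of Birgé and Massart (2000), put $D=N2^{-\eta(x+q+n)}$. Keep the functions that carry the $\lfloor D\rfloor$ largest of these coefficients, or the whole block if it is smaller. Over all blocks this adds at most $CN$ functions.

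*Error.* The discarded coefficients of a block have $\ell_2$-norm at most $D^{-\delta}$ times the $\ell_p$-norm above. Nothing is discarded unless $\#B>D$. As $\eta\le1/3$, this forces $q+n\le2x+C$, and then $D\ge cN2^{-3\eta x}$. By the triangle inequality, the total error is at most
$$CN^{-\gamma}K^\delta\sum_{x\ge1}x^2\,2^{x((2+4\eta)\delta-\gamma)}\le CN^{-\gamma}K^\delta.$$

*Counting.* Let $\mathcal M_L$ consist of all sets obtained in this way, as $s,K,O,f$ vary. Only triples with $x+q+n\le L/\eta$ contribute functions, so all relevant levels $l$ and scales $j$ are at most $CL$.

The wedges of one scale that meet a convex set form at most two runs of consecutive wedges, and there are at most $2^{j+2}$ wedges of scale $j$. So the initial set and the contributing blocks can be specified in at most $2^{CL^3}$ ways. Given a block, the bound $\sum_{i\le D}\binom mi\le(em/D)^D$, valid for $m\ge D$, leaves at most $\exp(CD(x+q+n))$ choices for the kept subset. Summing the exponents gives $\log\#\mathcal M_L\le CL^3+CN\le CN$. $\square$

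#### A.1.3. Upper bounds in Theorems 4.1 and 4.2, and Corollary 4.1

We use the following theorem of Birgé and Massart (2001); see also Massart (2007, Theorem 4.2). Let $V$ range over a countable family of finite-dimensional subspaces, with weights $x_V\ge0$ such that $\sum_Ve^{-x_V}\le1$. Select $V$ by least squares with penalty $2\varepsilon^2(\sqrt{\dim V}+\sqrt{2x_V})^2$, and project the data onto it. Then
$$\mathbb E\|\hat f-f\|_2^2\le C\inf_V\big\{\mathrm{dist}(f,V)^2+\varepsilon^2(1+\dim V+x_V)\big\}.$$

Apply this to the spans of the members of $\mathcal M_L$, for all $L$ and all bases in a library $\mathcal L$ of wedge bases, with $x_V=C2^L+\log\#\mathcal L$. The result is a keep-or-kill $\mathcal L$-estimator. Whenever one basis of $\mathcal L$ satisfies (2) and (3),
$$\mathbb E\|\hat f-f\|_2^2\le C\big(N^{-2\gamma}K^{2\delta}\|f\|_{s,O}^2+\varepsilon^2N+\varepsilon^2\log\#\mathcal L\big).\tag{7}$$

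*Theorem 4.1.* Take $\gamma_1=\gamma$. Define $K$, $N=2^L$ and $\mathcal J$ by
$$K=\Big\lceil\frac{J_\varepsilon(S)}M\Big\rceil,\qquad N\le(K^{2\delta}\varepsilon^{-2})^{\frac1{1+2\gamma}}<2N,\qquad\mathcal J=\{\lceil L\gamma/s_1\rceil:s\in S\}.\tag{8}$$
Then $L\asymp\log\varepsilon^{-1}$ and $\#\mathcal J\asymp J_\varepsilon(S)$. The rate in the theorem is of order $\varepsilon^2N$.

Split $\mathcal J$ into at most $\min(M,L)$ nonempty groups $\mathcal G$, each of size at most $CK$. For each group put
$$\tau_j=\frac NK\,2^{-\eta\,\mathrm{dist}(j,\mathcal G)},$$
and let $\sigma_j$ be the largest power of two not exceeding $\min(4^j,\max(2^j,\tau_j))$.

If $\sigma_j>2^j$, then $\sigma_j\le\tau_j$. Since $\sum_j\tau_j\le CN$, condition (2) holds. Moreover $\sigma_j\ge\frac12\min(4^j,\tau_j)$ and $4^j\ge N4^{-(\beta L-j)_+}$, so (3) holds for the group that contains $\lceil\beta L\rceil$.

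Thus (7) bounds the risk by $C(1+\|f\|_{s,O}^2)\,\varepsilon^2N$. This proves the upper bound and the maxiset inclusion of Corollary 4.1.

*Theorem 4.2.* We may assume $M\le\lceil\log_2\varepsilon^{-1}\rceil$, because $\varepsilon^{-2/M}\le4$ at this value of $M$. Use the profiles $\sigma_j=2^{\lfloor(1+\alpha)j\rfloor}$ with $\alpha\in\{0,1/M,\dots,1-1/M\}$.

Given $\beta$, choose $\alpha$ with $0\le1/\beta-1-\alpha\le1/M$. The sum in (2) is then empty, and (3) holds with $K=2^{L/M}$ and $C_0=2$. Take $N\asymp\varepsilon^{-2/(1+2\gamma)}$ in (7). Since $K^{2\delta}\le C\varepsilon^{-2/M}$, the upper bound follows. $\square$

### A.2. Proofs of the lower bounds

For an orthonormal basis $(\psi_i)$ put $a_i(k)=|\psi_i[k]|^2$. By Parseval's identity,
$$\sum_ia_i(k)=\sum_ka_i(k)=1.$$
For a finite family $H=(h_r)$ of complex trigonometric polynomials, let $\lambda(H)$ be the operator norm of its Gram matrix, and set
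$$\Psi(H)=\sum_i\min\Big(\sum_r|\langle h_r,\psi_i\rangle|^2,\ \varepsilon^2\Big),\qquad f_H=\mathrm{Re}\sum_rZ_rh_r.$$
Here the real and imaginary parts of the $Z_r$ are independent standard normal variables. The quantity $\Psi(H)$ depends on the basis.

#### A.2.1. Two lemmas

**Lemma A.1.** *Let $\#\mathcal L\le M$ and $\rho>0$. Suppose that $\Psi(H)\ge\rho$ in every basis of $\mathcal L$, and that $\mathbb E\|f_H\|_{s,O}^2\le C_1$. Suppose also that $M=1$, or that $M(\lambda(H)+\varepsilon^2)/\rho$ is small enough in terms of $C_1$. Then every $\mathcal L$-estimator has maximal risk at least $c\rho$ over $\mathcal F(s)$, where $c$ depends only on $C_1$.*

*Proof.* In a given basis, write $\theta_i=\langle f,\psi_i\rangle$ and $r(f)=\sum_i\min(\theta_i^2,\varepsilon^2)$. The coefficient $\langle f_H,\psi_i\rangle$ is centred normal with variance $\sum_r|\langle h_r,\psi_i\rangle|^2$. Hence $\mathbb E\,r(f_H)\ge\rho/4$.

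We first find $f\in\mathcal F(s)$ with $r(f)\ge c\rho$ in every basis of $\mathcal L$. For $M=1$, take expectations in
$$r(f_H)\le(1+\|f_H\|_{s,O}^2)\sup_{\mathcal F(s)}r.$$
In the other case, note that $\sqrt r$ is 1-Lipschitz on $L_2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\sqrt{r(f_H)}\le\lambda(H)$, and Chebyshev's inequality gives $\mathbb P(r(f_H)<\rho/16)\le C\lambda(H)/\rho$. By a union bound, some realization has $r\ge\rho/16$ in all bases and squared norm at most $2C_1$. Rescaling it gives $f$.

Now observe this $f$, and write $\hat\theta_i=\theta_i+\varepsilon\xi_i$. On the event $E_i=\{|\xi_i|\ge1,\ \xi_i\theta_i\le0\}$, we have $|\omega\hat\theta_i-\theta_i|\ge\min(|\theta_i|,\varepsilon)$ for all $\omega\in[0,1]$. So, whatever the weights, the loss in this basis is at least
$$\sum_i\min(\theta_i^2,\varepsilon^2)\mathbf 1_{E_i}.$$
This sum has mean at least $r(f)/8$, which settles the case $M=1$. Its variance is at most $\varepsilon^2r(f)$. In the other case it therefore exceeds $c\rho$ in all bases simultaneously with probability at least $1-CM\varepsilon^2/\rho\ge1/2$. $\square$

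The second lemma says that a basis concentrated on small frequency sets cannot represent scattered bumps sparsely.

**Lemma A.2.** *Let $h$ be a trigonometric polynomial with $|h[k]|^2\le1/N$ for all $k$, $\|h\|_2\le C_1$ and $\|h\|_1\le C_1N^{-1/2}$. Let $m\le\nu\le N$, with $m$ an integer. Consider at most $M$ bases, each of which admits sets $T_i\subset\mathbb Z^d$ with*
$$\#T_i\le\nu,\qquad\sum_i\sum_{k\in T_i}|h[k]|^2a_i(k)\ge1/C_1.\tag{9}$$
*Put $\rho=\varepsilon^2Nm/\nu$. If $M/m$ is small enough, there is a family $H$ of $m$ translates of $\varepsilon(N/\nu)^{1/2}h$ such that $\Psi(H)\ge c\rho$ in each of these bases, and*
$$\lambda(H)\le C\rho\,m^{-1/2},\qquad\mathbb E\|f_H\|_p^2\le C\rho\,(m/N)^{2\delta}.$$

*Proof.* Let $y_1,\dots,y_m$ be independent and uniform on $\mathbb T^d$, and fix one basis. Put $u_i(y)=\langle h(\cdot-y),\psi_i\rangle=\sum_kh[k]\overline{\psi_i[k]}\,\mathrm e_k(-y)$. Let $u_i^\circ$ be the part of this sum with $k\in T_i$, and let $\mu_i=\|u_i^\circ\|_2^2$. Then
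$$\langle u_i,u_i^\circ\rangle=\mu_i\le1/N,\qquad\|u_i^\circ\|_\infty^2\le\nu\mu_i,\qquad c\le\sum_i\mu_i\le C.$$

Define $X_i,Y_i\ge0$ by $X_i^2=\sum_r|u_i(y_r)|^2$ and $Y_i^2=\sum_r|u_i^\circ(y_r)|^2$. It follows that
$$\mathbb E\sum_iX_iY_i\ge cm,\qquad\mathbb E\sum_i(X_i+Y_i)^2\le Cm,\qquad\mathbb E\sum_iY_i^4\le\sum_i(m^2+m\nu)\mu_i^2\le\frac{Cm\nu}N.$$
For $X,Y\ge0$ and $\tau>0$ we have $XY\le\min(X,\tau)(X+Y)+XY^2/\tau$. Summing and applying the Cauchy–Schwarz inequality,
$$cm\le C\Big(m\,\mathbb E\sum_i\min(X_i^2,\tau^2)\Big)^{1/2}+\frac{Cm}\tau\Big(\frac\nu N\Big)^{1/2}.$$
Take for $\tau^2$ a large multiple of $\nu/N$. Then $U=\sum_i\min(X_i^2,\nu/N)$ satisfies $\mathbb EU\ge cm$.

Changing one point $y_r$ changes $U$ by at most $\|h\|_2^2$. The Efron–Stein inequality gives $\mathrm{Var}\,U\le Cm$, so $\mathbb P(U<\mathbb EU/2)\le C/m$. Moreover, the Gram matrix of the functions $h(\cdot-y_r)$ has expected squared Hilbert–Schmidt norm at most $Cm+m^2\sum_k|h[k]|^4\le Cm$.

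We can therefore fix points for which $U\ge cm$ in every basis and the Gram norm is at most $Cm^{1/2}$. Scaling by $\varepsilon(N/\nu)^{1/2}$ gives the bounds on $\Psi(H)$ and $\lambda(H)$. Finally, $\mathbb E\|f_H\|_2^2\le C\rho$ and $\mathbb E\|f_H\|_1^2\le C\rho m/N$. The last claim follows from $\|g\|_p\le\|g\|_1^{2\delta}\|g\|_2^{1-2\delta}$ and Hölder's inequality. $\square$

#### A.2.2. A criterion in the plane

Let $d=2$ and $\mathcal A_j=\{k\in\mathbb Z^2:2^j\le k_1<2^{j+1}\}$. For a given basis put $\mu_{ij}=\sum_{k\in\mathcal A_j}a_i(k)$, so that $\sum_j\mu_{ij}\le1$. For $k\in\mathcal A_j$ and $t\in[0,1)$, define
$$F^\nu(k)=\sum_ia_i(k)\,\mathbf 1\{a_i(k)\le\mu_{ij}/\nu\},\qquad F_j^\nu(t)=2^{-j}\sum_{2^j\le k_1<2^{j+1}}F^\nu(k_1,\lfloor tk_1\rfloor).$$
These numbers lie in $[0,1]$ and are nonincreasing in $\nu$. They measure how widely the basis functions are spread in frequency at scale $j$ and slope $t$. We write $F_j^\nu(I)$ for the mean over $t\in I$.

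**Proposition A.1.** *Let $s$ have parameters $(\gamma,\beta)$, with $\gamma$ in a fixed compact subset of $(\delta,\infty)$. Let $N=2^L$ and $j=\lceil\beta L\rceil$, and let $I\subset[0,1)$ be an interval of length $N4^{-j}$. Let $\nu,\nu'\in[N^{1/2},N]$ and $x\ge0$, and let $\mathcal J'$ be a set of integers in $[L/C_1,\,j-x]$. Assume that $\#\mathcal L\le C_1L$, that*
$$\varepsilon N^{\gamma+1/2}\max\big\{(\nu/N)^\delta,\ (\nu'/N)^{1/2}2^{-\gamma x}\big\}\le1,\tag{10}$$
*and that every basis of $\mathcal L$ satisfies*
$$F_j^\nu(I)\le\frac12\qquad\text{or}\qquad\sum_{j'\in\mathcal J'}F_{j'}^{\nu'}(I)\ge\frac N{C_1\nu'}.\tag{11}$$
*If $L$ is large enough, every $\mathcal L$-estimator has maximal risk at least $c\,\varepsilon^2N$ over $\mathcal F(s)$.*

*Proof.* Put $t_0=\inf I$ and $w=N2^{-j}$, so that $1\le w\le2^{(1-\beta)L}\le2^j$. Choose $O$ with $o_1$ parallel to $(1,t_0)$.

For $j'\le j$, let $\pi_{j'}$ be the law of $k=(k_1,\lfloor tk_1\rfloor)$, where $k_1$ is a uniform integer in $[2^{j'},2^{j'+1})$ and $t$ is independent and uniform in $I$. Then $F_{j'}^\nu(I)=\sum_k\pi_{j'}(k)F^\nu(k)$. Also $\pi_{j'}\le2^{-j'}$ and $\pi_j\le1/N$. On the support of $\pi_{j'}$,
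$$|k|\le4\cdot2^{j'},\qquad|k_2-t_0k_1|\le\max(1,\,2w2^{j'-j}).\tag{12}$$

*Bumps.* Define
$$h[k]=N^{-1/2}\chi\big(2^{-j}k_1,(k_2-t_0k_1)/w\big).$$
On its spectrum, $|k|\le8\cdot2^j$ and $|k\cdot o_2|\le3w$, so the spectrum lies in $P_L$. By (4) and a count of lattice points, $h$ satisfies the assumptions of Lemma A.2. By (12), $|h[k]|^2\ge\pi_j(k)$.

Suppose that a basis has $F_j^\nu(I)\le1/2$. Then the sets $T_i=\{k\in\mathcal A_j:a_i(k)>\mu_{ij}/\nu\}$ satisfy (9), the double sum being at least $1-F_j^\nu(I)$. Lemma A.2 with $m=\lfloor\nu\rfloor$ gives a family $H_1$ with $\Psi(H_1)\ge c\varepsilon^2N$ in all such bases. It also gives $\lambda(H_1)\le C\varepsilon^2N^{3/4}$ and, by (10), $\mathbb E\|f_{H_1}\|_{s,O}^2\le C$.

*Plane waves.* Let $H_2$ consist of the functions $\varepsilon(\nu'\pi_{j'}(k))^{1/2}\mathrm e_k$, for $j'\in\mathcal J'$ and $k$ in the support of $\pi_{j'}$. The inner sum in $\Psi(H_2)$ is
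$$\varepsilon^2\nu'\sum_{j'\in\mathcal J'}\sum_k\pi_{j'}(k)a_i(k).$$
Its terms with $a_i(k)\le\mu_{ij'}/\nu'$ add up to at most $\varepsilon^2\sum_{j'}\mu_{ij'}\le\varepsilon^2$. They therefore survive the truncation at $\varepsilon^2$, and
$$\Psi(H_2)\ge\varepsilon^2\nu'\sum_{j'\in\mathcal J'}F_{j'}^{\nu'}(I).$$

The family is orthogonal, so $\lambda(H_2)\le\varepsilon^2N^{1-1/C_1}$. By (12), the support of $\pi_{j'}$ lies in $P_{L-j+j'}$. Using $\|\cdot\|_p\le\|\cdot\|_2$ and (10), we get
$$\big(\mathbb E\|f_{H_2}\|_{s,O}^2\big)^{1/2}\le\sum_{j'\le j-x}2^{\gamma(L-j+j')}\varepsilon(2\nu')^{1/2}\le C.$$

By (11), the union $H$ of the two families has $\Psi(H)\ge c\varepsilon^2N$ in every basis of $\mathcal L$. Also $\lambda(H)\le\lambda(H_1)+\lambda(H_2)\le C\varepsilon^2N^{1-c}$. Lemma A.1 now applies. $\square$

#### A.2.3. Lower bound in Theorem 4.1

If $M>J_\varepsilon(S)$, the bound follows from (1). Otherwise use the notation (8), and put
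$$\nu=\nu'=N/K,\qquad x=0,\qquad\Lambda=\frac{\#\mathcal J}{32M}.$$
Then $\Lambda\ge cK$ and $M\le CL$. Condition (10) holds because $\delta<1/2$.

Consider the pairs $(j,I)$ where $j\in\mathcal J$ and $I\subset[0,1)$ is a dyadic interval of length $N4^{-j}$. Their total length $\sum|I|$ equals $\#\mathcal J$. For a given basis, set $G_j=\sum_{j'\in\mathcal J,\,j'\le j}F_{j'}^\nu$. Say that the basis *passes* $(j,I)$ if $F_j^\nu(I)>1/2$ and $G_j(I)<\Lambda$.

If it passes, Markov's inequality shows that $G_j\le4\Lambda$ on at least three quarters of $I$. Hence
$$\int_IF_j^\nu(t)\,\mathbf 1\{G_j(t)\le4\Lambda\}\,dt\ge|I|/4.$$
On the other hand, the $G_j$ are the partial sums of the $F_j^\nu$, so for every $t$,
$$\sum_{j\in\mathcal J}F_j^\nu(t)\,\mathbf 1\{G_j(t)\le4\Lambda\}\le4\Lambda.$$

Thus the pairs passed by one basis have total length at most $16\Lambda$. Those passed by some basis of the library have total length at most $\#\mathcal J/2$. So there is a pair that no basis passes. For this pair, (11) holds with $\mathcal J'=\mathcal J\cap[0,j]$, and Proposition A.1 gives the lower bound $c\,\varepsilon^2N$. $\square$

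#### A.2.4. Lower bound in Theorem 4.2

Put $\ell=\log_2\varepsilon^{-1}$ and $x=\lfloor c_0\ell/M\rfloor$, where $c_0\in(0,1)$ will be chosen small. If $x=0$, the bound follows from (1). So assume $x\ge1$, which implies $M\le\ell$.

Call a pair of integers $(j,L)$ *admissible* if $L/2\le j<L$ and the number $\gamma$ defined by
$$L(\gamma+1/2)=\ell+\delta x$$
lies in $[\gamma_1,\gamma_2]$. There are at least $c\ell^2$ admissible pairs, and all have $j\asymp L\asymp\ell$, with constants independent of $c_0$. Let $j_0$ be the smallest $j$ that occurs.

To an admissible pair we attach this $\gamma$ and
$$\beta=j/L,\qquad\nu=2^{L-x},\qquad\nu'=2^L,\qquad\mathcal J'=\mathbb Z\cap[j_0,j-x].$$
Condition (10) holds because $\gamma>\delta$. For small $c_0$ we also have $\nu\ge N^{1/2}$.

Let $I\subset[0,1)$ be a dyadic interval of length $2^L4^{-j}$. Say that a basis *passes* $(j,L,I)$ if $F_j^\nu(I)>1/2$ and $\sum_{j'\in\mathcal J'}F_{j'}^{\nu'}(I)<1/32$. In that case $F_j^\nu\ge1/4$ on at least a quarter of $I$, and $\sum_{j'}F_{j'}^{\nu'}\ge1/4$ on at most an eighth of $I$. So at least an eighth of the points $t\in I$ satisfy
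$$F_j^{2^{L-x}}(t)\ge\frac14\qquad\text{and}\qquad F_{j'}^{2^L}(t)<\frac14\ \text{ for all }j_0\le j'\le j-x.\tag{13}$$

Fix $t$. Suppose that (13) holds at two admissible pairs $(j,L)$ and $(j+z,L-z)$ with $z\ge x$. By monotonicity, $F_j^{2^{L-z}}(t)\ge F_j^{2^{L-x}}(t)\ge1/4$. This contradicts the second condition at $(j+z,L-z)$. Hence (13) holds for at most $x$ pairs on each line $j+L=\text{constant}$, and for at most $Cx\ell$ pairs in all.

Integrating over $t$, the triples passed by some basis of the library have total length at most $CMx\ell\le Cc_0\ell^2$. All the triples together have total length at least $c\ell^2$. For small $c_0$, some triple is therefore passed by no basis. Proposition A.1 then gives a maximal risk of at least
$$c\,\varepsilon^22^L=c\,v_\varepsilon(\gamma)\,2^{2\delta x/(1+2\gamma)}\ge c\,v_\varepsilon(\gamma)\,\varepsilon^{-c/M}.\qquad\square$$

#### A.2.5. Proof of Theorem 5.1

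Fix a basis and a large power $R$ of 4. Put $D=R^{d-1/2}$ and $U_i=\{k:a_i(k)>1/D\}$, so that $\#U_i\le D$. We prove that, for a fixed small $c'>0$,
$$\text{the maximal risk is at least }c\,\varepsilon^2X\quad\text{whenever}\quad\varepsilon X^{1/2+\gamma-c'}\le1.\tag{14}$$
Here $X=D$ in parts (i) and (ii). In part (iii), $X$ is $D$ or $R^2$, depending on the basis and on $R$.

This suffices, because $\varepsilon^2X$ exceeds $v_\varepsilon(\gamma)$ by a power of $\varepsilon^{-1}$ when $\varepsilon X^{1/2+\gamma-c'}\asymp1$. In (i) and (ii) we choose $R$ according to $\varepsilon$. In (iii) we choose $\varepsilon$ according to $R$.

Each case below is an application of Lemma A.1 with $M=1$. By the *size* of $H$ we mean $(\mathbb E\|f_H\|_{s,O}^2)^{1/2}$.

Suppose first that some $k$ with $|k|\le2R$ has $\sum_{i:\,k\notin U_i}a_i(k)\ge1/2$. Then $H=\{\varepsilon D^{1/2}\mathrm e_k\}$ has $\Psi(H)\ge\varepsilon^2D/2$. Take $s\in S_\gamma$ with $\gamma/s_1=4/5$, and take $O$ with $k\in\mathbb Ro_1$. The size of $H$ is at most $C\varepsilon D^{1/2}R^{5\gamma/4}\le C\varepsilon D^{1/2+5\gamma/6}$. This gives (14) with $X=D$.

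We may therefore assume that
$$\sum_{i:\,k\in U_i}a_i(k)\ge\frac12\qquad\text{for all }|k|\le2R.\tag{15}$$
Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-2,2]$ and supported in $[-3,3]$.

*Parts (ii) and (iii).* Take $s_1=s_2$, $N=R^2$ and $h[k]=R^{-1}\chi_0(k_1/R)\chi_0(k_2/R)$. By (15), Lemma A.2 applies with $T_i=U_i$ and $\nu=D$.

With $m=R$ it gives $\Psi(H)\ge c\varepsilon^2D$ and size at most $C\varepsilon D^{1/2+\gamma}R^{\gamma/2-\delta}$. This proves (14) with $X=D$ when $\gamma<2\delta$.

With $m=D$ it gives $\Psi(H)\ge c\varepsilon^2N$ and size at most $C\varepsilon N^{1/2+\gamma-\delta/4}$. This proves (14) with $X=R^2$ for every $\gamma$.

*Part (i).* Take $s_1=\dots=s_{d-1}=s_d/2$ and $N=D$. Draw $o_d$ uniformly on the sphere, and put
$$T=\{k\in\mathbb Z^d:\ R\le|k|\le2R,\ |k\cdot o_d|\le R^{1/2}\}.$$
For $k$ in the annulus $R\le|k|\le2R$, we have $\mathbb P(k\in T)\asymp R^{-1/2}$.

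Let $k'$ be a point of the annulus at distance at least $R^{2/3}$ from the line $\mathbb Rk$. If both $k$ and $k'$ lie in $T$, then two orthogonal coordinates of $o_d$ are bounded by $R^{-1/2}$ and $3R^{-1/6}$. Hence $\mathbb P(k'\in T\mid k\in T)\le CR^{-1/6}$. The remaining points $k'$ number at most $CR^{1+2(d-1)/3}$, which is at most $CNR^{-1/6}$ because $d\ge3$. Consequently, for an integer $\nu\asymp NR^{-1/6}$,
$$\mathbb E\big[\#(U_i\cap T)\mid k\in T\big]\le\nu/2.$$

Set $T_i=U_i\cap T$ if this set has at most $\nu$ elements, and $T_i=\emptyset$ otherwise. Markov's inequality and (15) give
$$\mathbb E\sum_i\sum_{k\in T_i}a_i(k)\ge\frac14\sum_k\mathbb P(k\in T)\ge cN.$$
Fix $o_d$ for which the double sum is at least $cN$, and complete it to an orientation $O$. Apply Lemma A.2 with $m=\nu$ and
$$h[k]=N^{-1/2}\,\chi_0(k\cdot o_d/R^{1/2})\prod_{u<d}\chi_0(k\cdot o_u/R).$$
It gives $\Psi(H)\ge c\varepsilon^2D$ and size at most $C\varepsilon D^{1/2+\gamma}R^{-\delta/6}$. This proves (14). $\square$

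## References

Abry, P., Clausel, M., Jaffard, S., Roux, S. G., and Vedel, B. (2015). The hyperbolic wavelet transform: an efficient tool for multifractal analysis of anisotropic fields. *Revista Matemática Iberoamericana*, 31:313–348.

Autin, F., Claeskens, G., and Freyermuth, J.-M. (2015). Asymptotic performance of projection estimators in standard and hyperbolic wavelet bases. *Electronic Journal of Statistics*, 9:1852–1883.

Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constructive Approximation*, 16:1–36.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268.

Candès, E. and Donoho, D. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Communications on Pure and Applied Mathematics*, 57:219–266.

Donoho, D. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Applied and Computational Harmonic Analysis*, 1:100–115.

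Donoho, D. and Johnstone, I. (1994). Ideal denoising in an orthonormal basis chosen from a library of bases. *Comptes Rendus de l'Académie des Sciences, Série I*, 319:1317–1322.

Dossal, C., Le Pennec, E., and Mallat, S. (2008). Bandlet image estimation with model selection. arXiv:0809.3092.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probability Theory and Related Fields*, 143:41–71.

Grohs, P., Keiper, S., Kutyniok, G., and Schäfer, M. (2014). Cartoon approximation with $\alpha$-curvelets. arXiv:1404.1043.

Kashin, B. S. (1985). On approximation properties of complete orthonormal systems. *Trudy Matematicheskogo Instituta imeni V. A. Steklova*, 172:187–191.

Lepski, O. and Rebelles, G. (2020). Structural adaptation in the density model. *Mathematical Statistics and Learning*, 3:345–386.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer.

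Meyer, F. and Coifman, R. (1997). Brushlets: a tool for directional image analysis and image compression. *Applied and Computational Harmonic Analysis*, 4:147–187.

Neumann, M. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica*, 10:399–431.

Neumann, M. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *The Annals of Statistics*, 25:38–76.

Nikol'skii, S. M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer.

Schäfer, M., Ullrich, T., and Vedel, B. (2019). Hyperbolic wavelet analysis of classical isotropic and anisotropic Besov-Sobolev spaces. arXiv:1912.08034.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Tao, T., Vargas, A., and Vega, L. (1998). A bilinear approach to the restriction and Kakeya conjectures. *Journal of the American Mathematical Society*, 11:967–1000.

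Temlyakov, V. (2002). Universal bases and greedy algorithms for anisotropic function classes. *Constructive Approximation*, 18:529–550.

Zhu, W. and Daubechies, I. (2019). Constructing curvelet-like bases and low-redundancy frames. arXiv:1910.06418.

Zygmund, A. (1959). *Trigonometric Series*, 2nd edition. Cambridge University Press.
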